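\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\Hh}{\mathfrak{H}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\an}{\mathtt{an}}
\newcommand{\can}{\mathtt{can}}
\newcommand{\reach}{\mathtt{reach}}

\title{Observational Dominance of Causal Structures Is Not Generated\\ by Equivalence and Structural Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal structure with latent variables observationally dominates another if it can reproduce every distribution over the visible variables that the other can. Ansanelli, Wolfe and Spekkens conjectured that every strict dominance is a succession of observational equivalences and deletions of edges or confounders. This would extend to latent variables the Meek--Chickering theorem on which greedy equivalence search rests. Here, we show that the conjecture is false, already for eight visible variables, and that no additional rules of bounded size can repair it. A single covering relation of the observational partial order can change, asymptotically, a quarter of all pairs of nodes from nonadjacent to adjacent. This holds at all nontrivial cardinalities, and for classical, quantum and post-quantum latent sources. The failure occurs above almost every latent-free structure, and it traps backward greedy search on an open set of distributions even when all inequality constraints are taken into account. The counterexamples come from a new dominance-proving rule based on resampling. We also prove the conjecture whenever the dominating structure is layered, a class that contains all latent-free structures, networks and Bell scenarios. For this class we give a complete graphical criterion for dominance over an arbitrary causal structure.
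\end{abstract}

\section{Introduction}

Passive observation rarely singles out one causal structure. If a structure explains the data, then so does every structure that can reproduce all of its distributions. Comparing structures in this way defines the \emph{observational partial order}, and causal discovery can be viewed as a search for the lowest elements of this order that fit the data. To carry out such a search, one needs to know how to move down the order.

Without latent variables the answer is known. Meek conjectured~\cite{Meek97}, and Chickering proved~\cite{Chickering}, that whenever one directed acyclic graph (DAG) dominates another, one can pass from the first to the second by deleting edges and by reversing edges in ways that preserve the model. The consistency of greedy equivalence search is a consequence.

With latent variables, the relevant objects are the mDAGs of Evans~\cite{Evans16}. Their distributions obey inequality constraints as well as conditional independences. Ansanelli, Wolfe and Spekkens~\cite{AWS} determined the observational partial order of mDAGs with three nodes, and much of it for four. They noticed that every known rule for proving dominance proves an equivalence, with one exception: deleting edges or confounders, which is called \emph{structural dominance}. They conjectured that this exception accounts for all strict dominance. If so, a classification of the equivalence classes would give the whole partial order.

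In this work we disprove the conjecture. We construct an mDAG $\G$ that dominates a latent-free DAG $\Hh$, together with a set of pairs of nodes that are adjacent in $\G$ and not in $\Hh$. We show that in \emph{every} mDAG between $\Hh$ and $\G$, either all of these pairs are adjacent or none is (Theorem~\ref{thm:gap}). There can be quadratically many such pairs. The argument requires no knowledge of the equivalence classes, so the discovery of further equivalence rules cannot affect it. We then show that the same obstruction arises for a single observed distribution (Theorem~\ref{thm:search}).

The conjecture does hold for a large class. We prove it whenever the dominating mDAG is \emph{layered}, with no restriction on the dominated one, and we characterize dominance graphically in that case (Theorem~\ref{thm:layered}). Previously it was known for three nodes, for two latent-confounder-free mDAGs, and for two directed-edge-free mDAGs~\cite{AWS}.

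Analogues of Meek's conjecture have also been studied for the order defined by conditional independences alone. Pe\~na proved one for LWF chain graphs and refuted one for AMP chain graphs~\cite{Pena11,Pena12}. A version for maximal ancestral graphs was raised in Ref.~\cite{ZS} and is assumed in Ref.~\cite{HuEvans}; see also Ref.~\cite{GSPo}. These statements concern a different order. Inclusion of independence models does not imply observational dominance, and Markov equivalence does not imply observational equivalence, so counterexamples do not transfer directly. Our proof uses inequality constraints in an essential way.

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:results} states the results. Sections~\ref{sec:dom} and~\ref{sec:nondom} give the rules that we need for proving dominance and nondominance. Section~\ref{sec:gap} applies them to the counterexamples, Section~\ref{sec:layered} treats layered mDAGs, and Section~\ref{sec:conclusion} concludes.

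\section{Preliminaries}\label{sec:prelim}

\subsection{mDAGs}

We use the terminology of Ref.~\cite{AWS}. In a DAG, $\pa(v)$ is the set of parents of $v$, and the \emph{family} of $v$ is $\{v\}\cup\pa(v)$. The set $\an(S)$ of ancestors of $S$ includes $S$.

\begin{definition}[mDAG~\cite{Evans16}]
An \emph{mDAG} $\G$ consists of a DAG and a simplicial complex on the same finite set of nodes. The members of the complex are \emph{faces}, and the maximal ones are \emph{facets}. Every singleton is a face. We say that $\G$ \emph{structurally dominates} an mDAG on the same nodes if it contains all of its edges and faces.
\end{definition}

Two nodes are \emph{adjacent} if they are joined by an edge or lie in a common face. We say that $u$ \emph{points into} $v$ if $u\to v$ is an edge or $\{u,v\}$ is a face. The subgraph $\G_S$ keeps the edges and faces contained in $S$. An mDAG is \emph{latent-confounder-free} if all its facets are singletons; we identify such an mDAG with its DAG.

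A \emph{pDAG} is a DAG whose nodes are divided into visible and latent ones. The pDAG $\can(\G)$ has one parentless latent node for each facet of $\G$, with that facet as its set of children. Conversely, every pDAG has an associated mDAG on its visible nodes. It has the edge $u\to v$ when there is a directed path from $u$ to $v$ with latent interior. Its nonsingleton faces are the sets that can be reached from one latent node by such paths. Adding edges or latent nodes to a pDAG can therefore only add edges and faces to its mDAG.

\subsection{Explaining Observed Data with an mDAG}

Each node $v$ carries a variable $X_v$ with a finite state space $\mathcal X_v$. A \emph{model} on $\G$ has an independent source for each facet. Each node produces an outcome from what it receives from its sources and from a \emph{setting} $s_v\in\mathcal X_{\pa(v)}$. Let $R_s$ be the joint distribution of the outcomes when the settings $s=(s_v)_v$ are chosen freely. The model \emph{realizes} the distribution in which every setting equals the actual value of the parents:
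\begin{equation}\label{eq:realize}
P(\omega)=R_{s(\omega)}(\omega),\qquad s_v(\omega)=\omega_{\pa(v)} .
\end{equation}
This way of treating edges as settings is familiar from the instrumental scenario~\cite{VanHimbeeck}.

In the \emph{classical} semantics, the sources are random variables of arbitrary cardinality, and each outcome is a function of the setting, the sources and private noise. In the \emph{quantum} semantics, the sources are multipartite states and the setting selects a measurement. More generally, the sources may belong to any generalized probabilistic theory in the sense of Henson, Lal and Pusey~\cite{HLP} that includes classical shared randomness. The semantics is classical unless we say otherwise.

In all of these semantics, the distributions $R_s$ have the following properties.
\begin{enumerate}[label=(S\arabic*)]
\item The marginal on a set $S$ of nodes depends only on the settings of the nodes in $S$.
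\item If no face meets both $S$ and $S'$, then $X_S$ and $X_{S'}$ are independent.
\item Let $\{u\}$, $\{v\}$ and $S$ be disjoint sets such that no face meets all three. If $X_u=X_v$ almost surely, then $X_u$ is independent of $X_S$.
\end{enumerate}
Property (S3) follows from the triangle inequality $I(X_u{:}X_v)+I(X_u{:}X_S)\le H(X_u)$, proved classically in Ref.~\cite{Fritz} and for generalized theories in Ref.~\cite{HLP}. By (S1), childless nodes can be summed out of Eq.~\eqref{eq:realize} one at a time. Hence
\begin{equation}\label{eq:ancestral}
P(\omega_S)=R_{s(\omega)}(\omega_S)\qquad\text{whenever } S=\an(S).
\end{equation}
By (S1) and (S2), a DAG realizes the same distributions in every semantics.

We use two standard facts about the classical semantics. First, a pDAG realizes the same distributions as its mDAG~\cite{Evans16}. Second, by Carath\'eodory's theorem, the latent and noise variables can be given finite cardinalities bounded in terms of the visible ones~\cite{RGW}. For fixed visible cardinalities, the set of realizable distributions is therefore compact.

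\subsection{Observational Equivalence and Dominance}

\begin{definition}[Observational dominance]
We write $\G\succeq\Hh$ if, for all cardinalities of the visible variables, $\G$ realizes every distribution that $\Hh$ realizes. We write $\G\cong\Hh$ if dominance holds in both directions, and $\G\succ\Hh$ if it holds in this direction only. We write $\G\succeq_2\Hh$ if the inclusion holds when all visible variables are binary.
\end{definition}

Structural dominance implies observational dominance in every semantics, since nodes can ignore inputs and a source can consist of several independent parts. The next lemma collects other standard facts in the form that we need.

\begin{lemma}[Restriction]\label{lem:restrict}
The following hold in every semantics.
\begin{enumerate}[label=(\alph*)]
\item A distribution on $S$, extended by setting all other variables to $0$, is realizable by $\G$ if and only if it is realizable by $\G_S$. Hence $\succeq$ and $\succeq_2$ pass to subgraphs.
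\item Dominance at any fixed cardinalities, all at least $2$, implies $\succeq_2$.
\item If $\G\succeq_2\Hh$, then every pair that is adjacent in $\Hh$ is adjacent in $\G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a model realizes a distribution $P$ supported on $\prod_v\mathcal X'_v$, where $\mathcal X'_v\subseteq\mathcal X_v$. Relabel every outcome outside $\mathcal X'_v$ as a fixed element of $\mathcal X'_v$. By Eq.~\eqref{eq:realize}, the new distribution is at least $P$ at every point of $\prod_v\mathcal X'_v$, so it equals $P$. Conversely, a model with smaller state spaces extends to larger ones. This proves (b). It also proves (a), because a node with one possible value can be deleted. For (c), apply (a) to two nodes. By (S2), they can output a common uniform bit if and only if they are adjacent.
\end{proof}

\section{Objectives and Results}\label{sec:results}

Write $\G\leadsto\Hh$ if there is a sequence of mDAGs from $\G$ to $\Hh$ in which each member is observationally equivalent to the next or structurally dominates it. We apply the same notation to pDAGs through their mDAGs. Clearly $\G\leadsto\Hh$ implies $\G\succeq\Hh$. Our objective is to decide the converse.

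\begin{conjecture}[{Ansanelli, Wolfe and Spekkens~\cite[Conjecture 2]{AWS}}]
If $\G\succ\Hh$, then $\G\leadsto\Hh$.
\end{conjecture}

\subsection{Special Case: Layered mDAGs}

\begin{definition}[Layered mDAG]
An mDAG is \emph{layered} if its nodes can be partitioned into layers $Y_1,\dots,Y_\ell$ such that every face lies within a layer and every edge goes from an earlier layer to a strictly later one. We write $W_t=Y_1\cup\dots\cup Y_{t-1}$.
\end{definition}

These are the mDAG counterparts of the regression chain graphs of Cox and Wermuth~\cite{CW}. Latent-confounder-free mDAGs are layered, as are directed-edge-free mDAGs and Bell scenarios with any arrangement of independent sources.

\begin{definition}[Clusters]
Let $W$ be a set of nodes of an mDAG $\Hh$. In $\can(\Hh)$, link two nodes outside $W$ if both belong to the family of some node of $\an(W)$. The connected components are the \emph{$W$-clusters}. For a cluster $Z$, let $\reach(Z)$ be the set of nodes that can be reached from $Z$ by a directed path avoiding $W$, including $Z$ itself.
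\end{definition}

A cluster is either contained in $\an(W)$ or is a single node outside $\an(W)$.

\begin{theorem}[Dominance by a layered mDAG]\label{thm:layered}
Let $\G$ be layered, and let $\Hh$ be any mDAG on the same nodes. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\G\succeq\Hh$.
\item $\G\leadsto\Hh$.
\item For every layer $Y_t$ of $\G$:
\begin{enumerate}[label=(\alph*)]
\item each $y\in Y_t$ is d-separated in $\can(\Hh)$ from $W_t\setminus\pa_\G(y)$ by $\pa_\G(y)$;
\item for each $W_t$-cluster $Z$ of $\can(\Hh)$, the set $\reach(Z)\cap Y_t$ is a face of $\G$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (iii) can be checked in time polynomial in the sizes of $\can(\G)$ and $\can(\Hh)$. An mDAG without inequality constraints is observationally equivalent to a DAG~\cite{Evans23}, so the conjecture also holds whenever the dominating mDAG is algebraic in the sense of Ref.~\cite{AWS}.

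\subsection{Gaps in the Observational Partial Order}

Fix $k\ge2$ and $m\ge1$. The nodes are arranged in a ring of $k$ \emph{cells}, indexed modulo $k$. Cell $i$ consists of two nodes $b_i,y_i$ and two sets $A_i,C_i$ of $m$ nodes each. There are $n=k(2m+2)$ nodes in total. Below, an arrow between sets stands for all edges from the first set to the second.

\begin{definition}[The ring structures]\label{def:ring}
The DAG $\Hh_{k,m}$ has a complete DAG on each $A_i$, together with the edges
\[
A_i\to b_i,\qquad b_i\to C_i,\qquad b_i\to y_i,\qquad A_{i-1}\to C_i .
\]
The mDAG $\G_{k,m}$ has the edges
\[
A_{i-1}\to C_i\cup\{b_i\},\qquad A_i\cup C_i\cup\{b_{i-1}\}\to y_i
\]
and the facets
\[
L_i=A_i\cup\{b_i\}\cup C_i,\qquad M_i=A_i\cup\{b_i,y_i,y_{i+1}\}.
\]
The \emph{critical pairs} of cell $i$ are the pairs $\{a,c\}$ with $a\in A_i$ and $c\in C_i$.
\end{definition}

There are $km^2$ critical pairs. All are adjacent in $\G_{k,m}$ and none is adjacent in $\Hh_{k,m}$. The two structures are consistent with the same nodal ordering: first the sets $A_i$, then the $b_i$, then the sets $C_i$, then the $y_i$. The intermediate mDAGs considered below need not respect this ordering.

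To cover possible repairs of the conjecture, we allow more general moves. Passing from $\K$ to $\K'$ is an \emph{$r$-step} if either $\K$ structurally dominates $\K'$, or $\K\succeq\K'$ and $\K$ has at most $r$ more adjacent pairs than $\K'$. By Lemma~\ref{lem:restrict}(c), every observational equivalence is a $0$-step.

\begin{theorem}[Gap theorem]\label{thm:gap}
Let $k\ge2$ and $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $\G_{k,m}\succ\Hh_{k,m}$.
\item If $\G_{k,m}\succeq\K\succeq\Hh_{k,m}$, then either all critical pairs are adjacent in $\K$ or none is.
\item No sequence of $(km^2-1)$-steps leads from $\G_{k,m}$ to $\Hh_{k,m}$.
\end{enumerate}
These statements hold in the classical, quantum and generalized probabilistic semantics. They also hold when dominance is defined at any fixed visible cardinalities, all at least $2$.
\end{theorem}

Taking $k=2$ and $m=1$ gives an eight-node counterexample to the conjecture.

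By (b), every maximal chain of equivalence classes between the two structures contains a covering relation at which all critical pairs become adjacent together. For $k=2$ there are $(n-4)^2/8$ critical pairs, so the gap has the largest possible order of magnitude. For $m=1$, every node has at most seven neighbours and every facet has at most four nodes. Even then, one covering relation changes $n/4$ disjoint pairs spread around the whole ring. Thus the conjecture cannot be repaired by rules that change $o(n^2)$ adjacencies, nor by rules that act within a bounded distance of one node.

The dominated structure need not be special.

\begin{corollary}[Failure above almost every DAG]\label{cor:generic}
Fix $r$, and choose $\mathfrak D$ uniformly among the DAGs consistent with a fixed ordering of $n$ nodes. With probability $1-e^{-\Omega(n)}$, there is an mDAG $\G\succ\mathfrak D$, consistent with the same ordering, from which no sequence of $r$-steps leads to $\mathfrak D$.
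\end{corollary}

\subsection{Significance for Causal Discovery}

A search algorithm has access to one distribution. It may therefore pass through structures that fit this distribution without dominating the true structure. We show that this freedom does not remove the gap.

For an mDAG $\G$, let $\G^\sharp$ be obtained by adding three nodes $u_1\to e\gets u_2$ and an edge from $e$ to every old node.

\begin{theorem}[A trap for backward search]\label{thm:search}
Let $k\ge2$ and $m\ge1$. For suitable finite cardinalities, there is a nonempty relatively open set $O$ of distributions realizable by the DAG $\Hh^\sharp_{k,m}$ such that the following holds for every $P\in O$. The mDAG $\G^\sharp_{k,m}$ realizes $P$. In every sequence of $(km^2-1)$-steps that starts at $\G^\sharp_{k,m}$ and consists of mDAGs realizing $P$, all critical pairs remain adjacent.
\end{theorem}

Since $O$ is relatively open, it contains strictly positive distributions that are faithful to $\Hh^\sharp_{k,m}$~\cite{Meek95}. A search starting from the complete mDAG can reach $\G^\sharp_{k,m}$ by deletions that all preserve an exact fit. If it does, it can never remove the $km^2$ spurious adjacencies by such steps. This remains true with infinite data, an exact test of all equality and inequality constraints, and an oracle for observational equivalence.

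\section{A Rule for Establishing Observational Dominance}\label{sec:dom}

\subsection{The Resampling Rule}

The idea is to generate a draft of the variables, and then to replace some of them by fresh samples from their conditional distribution. This is the device behind the copy lemma of Zhang and Yeung~\cite{ZY} and the Bayesian updating lemma in Appendix A of Ref.~\cite{AWS}. Here we also condition on the \emph{response functions} of some nodes. The equation of such a node then holds both for the draft and for the fresh sample, and different nodes of the simulating structure can use different versions of it.

Let $\mathcal H$ be a pDAG and let $U=\an(U)$ be a set of its nodes. Let $B_1,\dots,B_p$ and $T$ be disjoint subsets of $U$, and suppose that no family of a node of $U$ meets two of the $B_j$. Let $N_j$ be the set of nodes of $U$ whose family meets $B_j$. Let $\partial B_j$ be the union of these families, with $B_j$ removed.

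Introduce a symbol $X_v$ for each node and a draft symbol $\widehat X_v$ for each $v\in U$. The two symbols are identified unless $v\in B=\bigcup_jB_j$. Introduce also \emph{seeds} $\varepsilon_v$ and $\rho_j$, and the equations
\begin{align}
\widehat X_v&=\varepsilon_v(\widehat X_{\pa(v)}) && (v\in U),\tag{R1}\\
X_{B_j}&=\rho_j\big(X_{\partial B_j},(\varepsilon_v)_{v\in T\cap N_j}\big) && (1\le j\le p),\tag{R2}\\
X_v&=\varepsilon_v(X_{\pa(v)}) && (v\in T\text{ or }v\notin U),\tag{R3}
\end{align}
where parents are taken in $\mathcal H$.

\begin{proposition}[Resampling Rule]\label{prop:resample}
Let $\G$ be an mDAG on the visible nodes of $\mathcal H$, and assign each seed to one facet of $\G$. Suppose that, for every visible $v$, successive applications of (R1)--(R3) evaluate $X_v$ from $X_{\pa_\G(v)}$ and the seeds assigned to facets containing $v$. Then $\G\succeq\mathcal H$.
\end{proposition}
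\begin{proof}
Take a model on $\mathcal H$ with finite state spaces and conditional distributions $p_v$. Let the $\varepsilon_v:\mathcal X_{\pa(v)}\to\mathcal X_v$ be independent random functions such that $\varepsilon_v(\omega_{\pa(v)})$ has distribution $p_v(\cdot\,|\,\omega_{\pa(v)})$. Define $\widehat X_U$ by (R1). The probability that $\widehat X_U=\omega$ and $\varepsilon_T=f_T$ is
\[
\prod_{v\in U\setminus T}p_v(\omega_v|\omega_{\pa(v)})\;
\prod_{v\in T}\Pr(\varepsilon_v=f_v)\,\delta_{\omega_v,f_v(\omega_{\pa(v)})}.
\]
Each factor involves at most one of the sets $B_j$. Given $\widehat X_{U\setminus B}$ and $\varepsilon_T$, the variables $\widehat X_{B_j}$ are therefore independent, and the conditional distribution of $\widehat X_{B_j}$ depends only on the arguments of $\rho_j$ in (R2).

Let $\rho_j$ be a random function whose value at each argument has this conditional distribution, chosen arbitrarily at arguments of probability zero. Take all seeds to be independent, and define $X_B$ by (R2). Then $(X_U,\varepsilon_T)$ has the same distribution as $(\widehat X_U,\varepsilon_T)$. In particular, (R3) holds almost surely for $v\in T$. Use (R3) to define $X_v$ for $v\notin U$. The variables $X_v$ now have the distribution of the given model, and all the equations hold almost surely.

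In $\G$, let each source hold the seeds assigned to it, and let each node carry out its evaluation. The sources are independent. By induction along a topological ordering of $\G$, each node $v$ outputs $X_v$ almost surely.
\end{proof}

\subsection{Application to the Ring Structures}

\begin{proposition}\label{prop:ring}
$\G_{k,m}\succeq\Hh_{k,m}$ in every semantics.
\end{proposition}
\begin{proof}
Since $\Hh_{k,m}$ is a DAG, a classical simulation suffices. Let $\mathcal H$ be $\Hh_{k,m}$ with the edges $A_i\to b_i$ reversed. In both DAGs, $A_i\cup\{b_i\}$ is complete and has no outside parents, so they realize the same distributions.

Apply the Resampling Rule to $\mathcal H$. Let $U$ contain all nodes except the $y_i$, and take $B_i=\{b_i\}$ and $T=\bigcup_iA_i$. No family contains two of the $b_i$, and
\[
\partial B_i=A_{i-1}\cup A_i\cup C_i,\qquad T\cap N_i=A_i .
\]
Assign the seeds of $b_i$ and $C_i$ to $L_i$. Assign $\rho_i$ and the seeds of $A_i$ and $y_i$ to $M_i$. The nodes of $\G_{k,m}$ evaluate their variables as follows.
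\begin{itemize}
\item A node of $A_i$ lies in $L_i$ and $M_i$. It obtains $\widehat X_{b_i}$ and then $X_{A_i}$ from (R1).
\item A node of $C_i$ lies in $L_i$ and reads $X_{A_{i-1}}$. It obtains $\widehat X_{b_i}$ and then its own variable from (R1).
\item The node $b_i$ lies in $L_i$ and $M_i$ and reads $X_{A_{i-1}}$. It obtains $X_{A_i}$ and $X_{C_i}$ as above, and then $X_{b_i}$ from (R2).
\item The node $y_i$ lies in $M_{i-1}$ and $M_i$. It reads $X_{b_{i-1}}$ and obtains $X_{A_{i-1}}$ from (R3). It also reads $X_{A_i}$ and $X_{C_i}$, so it obtains $X_{b_i}$ from (R2) and finally $X_{y_i}$ from (R3).\qedhere
\end{itemize}
\end{proof}

The last item explains the gap. The simulation of cell $i$ works because $y_i$ can recover $X_{A_{i-1}}$. Once a critical pair of cell $i-1$ is adjacent, its two nodes can share randomness that $\G_{k,m}$ must place in $L_{i-1}$, where $y_i$ cannot see it. On the way up from $\Hh_{k,m}$, each cell should therefore be converted no later than its predecessor. Around a ring, this forces all cells to be converted together. The next two sections prove that no other route exists.

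\section{Rules for Establishing Observational Nondominance}\label{sec:nondom}

The three lemmas of this section hold in every semantics. The first is a special case of the comparison of e-separation relations~\cite{AWS}.

\begin{lemma}[Colliders]\label{lem:collider}
Let $\G\succeq_2\K$. Suppose that in $\G_{\{u,v,w\}}$ the node $w$ has no children, has $v$ as its only parent, and shares no face with $u$ or $v$. Then $u$ and $w$ do not both point into $v$ in $\K$.
\end{lemma}
\begin{proof}
Otherwise $\K_{\{u,v,w\}}$ realizes independent uniform bits $X_u,X_w$ with $X_v=X_u\oplus X_w$. By (S1) and (S2), every distribution of $\G_{\{u,v,w\}}$ makes $X_w$ independent of $X_u$ given $X_v$. This contradicts Lemma~\ref{lem:restrict}(a).
\end{proof}

\begin{definition}[Gated bit]
The distribution $Q$ on nodes $x,b,c,y$ is given by
\[
X_x,X_b\ \text{independent uniform bits},\qquad X_c=X_xX_b,\qquad X_y=X_b .
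\]
The distribution $Q^*$ extends $Q$ by a fifth node $z$ with $X_z=X_x$.
\end{definition}

\begin{lemma}[A copied gate]\label{lem:copied}
The mDAG with edges $x\to b$, $x\to c$, $c\to y$ and facets $\{x,z\}$, $\{x,y\}$, $\{b,c\}$, $\{b,y\}$ does not realize $Q^*$.
\end{lemma}
\begin{proof}
Suppose that it does. The nodes $x$ and $z$ have no parents, so $X_x=X_z$ almost surely under every $R_s$. Write $\xi$ for the setting of $c$ and $\gamma$ for the setting of $y$. The set $\{x,z,c,y\}$ contains its ancestors, and no face meets both $\{z,c\}$ and $\{y\}$. By Eq.~\eqref{eq:ancestral}, (S1) and (S2),
\begin{align*}
Q^*(X_x=\xi,X_c=\gamma,X_y=\eta)
&=R_{\xi,\gamma}(X_z=\xi,X_c=\gamma,X_y=\eta)\\
&=R_\xi(X_z=\xi,X_c=\gamma)\,R_\gamma(X_y=\eta).
\end{align*}
The left side is positive at $(\xi,\gamma,\eta)=(0,0,1)$ and at $(1,0,0)$. The product is therefore positive at $(1,0,1)$. But $Q^*$ gives this event probability zero.
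\end{proof}

\begin{lemma}[A gated bit without a common source]\label{lem:triangle}
Suppose that the edges of an mDAG on $\{x,b,c,y\}$ are among $x\to c$, $x\to y$, $c\to y$, and that its faces with more than one node are among $\{x,y\}$, $\{b,c\}$, $\{b,y\}$, $\{c,y\}$. Then it does not realize $Q$.
\end{lemma}
\begin{proof}
We may assume that all the listed edges and faces are present. Suppose that a model realizes $Q$. Let $R$ be the distribution of outcomes when $c$ has the setting $X_x=1$, while $y$ has the setting $(X_x,X_c)=(0,0)$.

No face meets both $\{x\}$ and $\{b,c\}$. By Eq.~\eqref{eq:ancestral} and (S2), the marginal of $R$ on $\{b,c\}$ is $Q(X_b,X_c\,|\,X_x=1)$. Hence $X_b=X_c$ almost surely under $R$. By (S3), $X_b$ is independent of $(X_x,X_y)$ under $R$.

By (S1), the marginal of $R$ on $\{x,b,y\}$ is unchanged if the setting of $c$ is switched to $0$. Eq.~\eqref{eq:realize} then gives, for $\beta=0,1$,
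\[
R(X_x=0,X_b=X_y=\beta)\ \ge\ Q(X_x=0,X_c=0,X_b=X_y=\beta)=\tfrac14 .
\]
Since $R(X_x=0)=\frac12$, conditioning on $X_x=0$ makes $X_b$ and $X_y$ the same uniform bit. This contradicts the independence just obtained.
\end{proof}

\section{Deriving the Gaps in the Observational Partial Order}\label{sec:gap}

Throughout this section, $\G=\G_{k,m}$ and $\Hh=\Hh_{k,m}$, and $V$ is their set of nodes.

\subsection{Propagation Around the Ring}

A \emph{window} is a choice of an index $i$ and six nodes
\[
x\in A_{i-1},\quad z\in C_{i-1},\quad a\in A_i,\quad c\in C_i,\quad b=b_i,\quad y=y_i .
\]
Its \emph{test distributions} are $Q$ and the five distributions in which the nodes of one of the sets
\[
\{x,c\},\quad\{b,c\},\quad\{b,y\},\quad\{a,b,c\},\quad\{b,c,y\}
\]
output a common uniform bit. In each case, all other variables equal $0$. Since $\Hh$ contains $a\to b\to c\gets x$ and $b\to y$, it realizes all of them.

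\begin{proposition}[Propagation]\label{prop:propagate}
Fix a semantics. Suppose that $\G\succeq_2\K$ and that $\K$ realizes the test distributions of every window. Then either all critical pairs are adjacent in $\K$ or none is.
\end{proposition}
\begin{proof}
We show that if one critical pair of cell $i-1$ is adjacent, then every critical pair of cell $i$ is adjacent. Going once around the ring then proves the claim. Suppose, for a contradiction, that in some window $x,z$ are adjacent in $\K$ and $a,c$ are not. We use Lemma~\ref{lem:restrict}(a) freely, and begin with three facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{The pairs $\{x,c\}$, $\{b,c\}$ and $\{b,y\}$ are adjacent in $\K$.} This follows from their test distributions.
\item \emph{The nodes $x$ and $a$ have no common ancestor in $\can(\K)$.} Otherwise $\K$ would realize a binary distribution in which they are correlated. In $\G$ they are parentless and share no face, so they are always independent.
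\item \emph{$\K$ does not realize $Q^*$.} Indeed, $\G_{\{x,z,b,c,y\}}$ is the mDAG of Lemma~\ref{lem:copied}.
\end{enumerate}

\emph{Step 1: the connections at $x$.} If $\K$ had the edge $x\to z$, we could realize $Q$ on $\{x,b,c,y\}$ and let $z$ copy $x$, contrary to (F3). Since $x$ and $z$ are adjacent, $z$ must point into $x$. The subgraph $\G_{\{z,x,c\}}$ consists of the face $\{z,x\}$ and the edge $x\to c$. By Lemma~\ref{lem:collider}, $c$ does not point into $x$ in $\K$. By (F1), $\K$ therefore has the edge $x\to c$, and it does not have the face $\{x,c\}$.

\emph{Step 2: four forbidden configurations.} Since $z$ points into $x$, these two nodes can output a common uniform bit while ignoring all other nodes, and $c$ can read this bit. By (F3), it must be impossible to give a second, independent bit to all of $b$, $y$ and $c$ without using the output of $c$. Consequently, $\K$ contains none of the following.
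\begin{enumerate}[label=(\roman*)]
\item \emph{The face $\{b,c,y\}$.} Its source could hold the second bit.
\item \emph{The edge $b\to c$ or the edge $y\to c$.} By (F1), $b$ and $y$ can output a common bit, which $c$ could then read.
\item \emph{The face $\{b,c\}$ together with $b\to y$.} The source could hold the bit and $y$ could copy $b$.
\item \emph{The face $\{c,y\}$ together with $y\to b$.} The source could hold the bit and $b$ could copy $y$.
\end{enumerate}

\emph{Step 3: the connections between $b$ and $x,c$.} If $b$ had no child in $\K_{\{a,b,c\}}$, then the nonadjacent nodes $a$ and $c$ would be independent in that subgraph. The test on $\{a,b,c\}$ excludes this. By (ii), $\K$ has the edge $b\to a$. Hence (F2) implies that
\begin{equation}\label{eq:noanc}
x\text{ and }b\text{ have no common ancestor in }\can(\K).
\end{equation}
In particular, $x$ and $b$ are nonadjacent. Since $x\to c$ is an edge, $c\to b$ is not. By (F1) and (ii), $\{b,c\}$ must be a face. By (iii), $b\to y$ is not an edge.

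\emph{Step 4: the connections at $y$.} Suppose that $y\to b$ is an edge. Then $c\to y$ is not, since $x\to c\to y\to b$ would contradict~\eqref{eq:noanc}. Together with (ii) and Step 3, this shows that $c$ and $y$ are parentless in $\K_{\{b,c,y\}}$. The test on $\{b,c,y\}$ then forces the face $\{c,y\}$, contrary to (iv).

Thus there is no edge between $b$ and $y$, and by (F1) they form a face. It follows that $y\to x$ is not an edge, because a latent parent of $b$ and $y$ would then contradict~\eqref{eq:noanc}.

\emph{Step 5: conclusion.} The only edges of $\K_{\{x,b,c,y\}}$ that have not been excluded are $x\to c$, $x\to y$ and $c\to y$. None of $\{x,b\}$, $\{x,c\}$ and $\{b,c,y\}$ is a face. By Lemma~\ref{lem:triangle}, $\K$ does not realize the test distribution $Q$, which is a contradiction.
\end{proof}

\subsection{The Gap Theorem and Random DAGs}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
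By Lemma~\ref{lem:restrict}(b), each version of dominance in the statement implies $\succeq_2$. Proposition~\ref{prop:ring} gives the dominance in (a), and it is strict by Lemma~\ref{lem:restrict}(c). Part (b) follows from Proposition~\ref{prop:propagate}, because an mDAG that dominates $\Hh$ realizes the test distributions.

For (c), suppose that such a sequence exists. Refine each structural dominance into steps that remove one edge or one facet, keeping the proper subsets of that facet. Each of these steps removes at most one adjacency. Since $km^2\ge2$, every step of the refined sequence removes fewer than $km^2$ adjacencies. All its members lie between $\G$ and $\Hh$, so by (b) some step removes all $km^2$ critical adjacencies. This is a contradiction.
\end{proof}

The remaining two proofs use a simple observation. Suppose that an mDAG realizes each member of a finite family of distributions, and that we add a common parent whose value indexes the family. Then the corresponding conditional distribution is realizable. Each source holds one independent sample for each index, and the nodes use the sample that the index selects.

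\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Take $k=2$, choose $m$ with $2m^2>r$, and put $d=4m+4$. The ordering contains $\lfloor n/d\rfloor$ disjoint blocks of $d$ consecutive nodes. Independently, each block induces a copy of $\Hh$ in the ordering given after Definition~\ref{def:ring} with probability $2^{-\binom d2}$. Thus some block $S$ does so with probability $1-e^{-\Omega(n)}$.

Construct $\G'$ by placing $\G$ on $S$ and adding every forward edge that has at least one endpoint outside $S$. In a distribution of $\mathfrak D$, the conditional distribution of $X_S$ given the earlier variables is realizable by $\Hh$, and hence by $\G$. The observation above gives $\G'\succeq\mathfrak D$, and the critical pairs make this dominance strict. By Lemma~\ref{lem:restrict}, an $r$-step restricts to an $r$-step on $S$. A sequence of $r$-steps from $\G'$ to $\mathfrak D$ would therefore contradict Theorem~\ref{thm:gap}(c).
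\end{proof}

\subsection{A Single Observed Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
The same observation gives $\G^\sharp\succeq\Hh^\sharp$. List the test distributions of all windows as $P_0,\dots,P_{N-1}$. Define $P^\sharp$ by taking $X_{u_1},X_{u_2}$ independent and uniform on $\mathbb Z_N$, setting $X_e=X_{u_1}+X_{u_2}$, and sampling $X_V$ from $P_{X_e}$. The DAG $\Hh^\sharp$ realizes $P^\sharp$.

Suppose that $\G^\sharp\succeq\K$ and that $\K$ realizes $P^\sharp$. By Lemma~\ref{lem:restrict}(c), the nodes $u_1$ and $u_2$ have no neighbour in $\K$ other than $e$. If $u_1$ did not point into $e$, then $X_{u_1}$ would be independent of $X_{u_2}$ given $X_e$, which is false for $P^\sharp$. So $u_1$ points into $e$. By Lemma~\ref{lem:collider}, no node of $V$ points into $e$.

Hence no edge of $\K$ goes from $V$ to $\{u_1,u_2,e\}$, and no face meets both sets. Conditioning on $X_e=j$ therefore leaves the distribution of the sources and noise of $V$ unchanged, and gives a model on $\K_V$ that realizes $P_j$. We also have $\G\succeq\K_V$. By Proposition~\ref{prop:propagate}, either all critical pairs are adjacent in $\K$ or none is.

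There are finitely many mDAGs on these nodes, and each realizes a compact set of distributions. Thus $P^\sharp$ has an open neighbourhood in which no distribution is realizable by an mDAG that fails to realize $P^\sharp$. Let $O$ be the set of distributions of $\Hh^\sharp$ in this neighbourhood.

Take $P\in O$ and a sequence as in the statement, and refine its structural steps as before. Every member of the refined sequence is dominated by $\G^\sharp$ and realizes $P$, so it also realizes $P^\sharp$. It therefore has all the critical adjacencies or none. The first member has all of them, and no step can remove $km^2$ adjacencies.
\end{proof}

\section{Deriving the Results for Layered mDAGs}\label{sec:layered}

We now prove Theorem~\ref{thm:layered}. Let $\mathcal Q_t$ be the set of conditional distributions of $X_{Y_t}$ given $X_{W_t}$ that the layer $Y_t$ can produce from its parents and sources in $\G$. Different layers have different sources, so $\G$ realizes exactly the distributions
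\begin{equation}\label{eq:layers}
\prod_{t=1}^{\ell}q_t(X_{Y_t}|X_{W_t}),\qquad q_t\in\mathcal Q_t .
\end{equation}
The implication (ii)$\Rightarrow$(i) is immediate.

\subsection{Constructing the Sequence}

To \emph{detach} a visible node $y$ of a pDAG, rename it $y'$, declare it latent, and add a new childless visible node $y$ whose only parent is $y'$.

\begin{lemma}[Detaching a node]\label{lem:detach}
If $\mathcal K'$ is obtained from $\mathcal K$ by detaching a node, then $\mathcal K'\leadsto\mathcal K$.
\end{lemma}
\begin{proof}
Let $\mathcal K''$ be $\mathcal K$ with an extra latent node $y'$. Give it the same parents as $y$, and let its children be $y$ and the children of $y$. Then $\mathcal K''$ contains both $\mathcal K$ and $\mathcal K'$. Moreover, $\mathcal K'$ can simulate $\mathcal K''$ by letting its node $y'$ compute and hold the pair $(X_{y'},X_y)$. So $\mathcal K'\cong\mathcal K''\leadsto\mathcal K$.
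\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
We use induction on the number of layers; there is nothing to prove for the empty mDAG. Put $Y=Y_\ell$ and $W=W_\ell$. For a structure $\mathcal K$ with visible nodes $W$, let $\mathcal K^Y$ be obtained by attaching $Y$ with the parents and sources that it has in $\G$. Its distributions are the products of a distribution of $\mathcal K$ and a member of $\mathcal Q_\ell$. This operation therefore preserves observational equivalence as well as structural dominance, and $\G=(\G_W)^Y$.

Let $\mathcal H_0$ be $\can(\Hh)$ with each $y\in Y$ renamed $y'$ and declared latent. Its distributions are the marginals on $W$ of distributions of $\Hh$. By (i) and Eq.~\eqref{eq:layers}, $\G_W\succeq\mathcal H_0$. The induction hypothesis gives $\G_W\leadsto\mathcal H_0$, and hence $\G\leadsto\mathcal H_0^Y$.

Let $\mathcal H_1$ be $\mathcal H_0^Y$ with all the edges $y'\to y$ added. We claim that $\mathcal H_0^Y\succeq\mathcal H_1$, so that the two are equivalent. Take a model on $\mathcal H_1$ with finite latent variables. The distribution of $(X_W,X_{Y'})$ is realizable by $\Hh$, with $Y'$ in the role of $Y$. Since (i) holds at all cardinalities, this distribution has the form $P(X_W)\,q(X_{Y'}|X_W)$ with $q\in\mathcal Q_\ell$. Each $X_y$ is computed from $X_{y'}$, from $X_{\pa_\G(y)}$, and from sources and noise of the last layer, which are jointly independent of $(X_W,X_{Y'})$.

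In $\mathcal H_0^Y$, generate $X_W$ as before. Give the sources and noise of the last layer a second, independent component that implements $q$. Each $y$ uses this component to compute a substitute for $X_{y'}$, and then applies its original mechanism. This realizes the same distribution, which proves the claim.

Finally, $\mathcal H_1$ contains the pDAG $\mathcal H_2$ obtained from $\can(\Hh)$ by detaching every node of $Y$. By Lemma~\ref{lem:detach},
\[
\G\leadsto\mathcal H_0^Y\cong\mathcal H_1\leadsto\mathcal H_2\leadsto\Hh .\qedhere
\]
\end{proof}

\subsection{The Graphical Criterion}

Fix a layer, and write $Y=Y_t$ and $W=W_t$. Families and ancestors are taken in $\can(\Hh)$.

\begin{proof}[Proof of (i)$\Rightarrow$(iii)]
By Eq.~\eqref{eq:layers}, every distribution of $\Hh$ makes $X_y$ independent of $X_{W\setminus\pa_\G(y)}$ given $X_{\pa_\G(y)}$. Completeness of d-separation~\cite{Meek95} gives (a).

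For (b), fix a cluster $Z$ and define a model on $\can(\Hh)$ with values in $\{0,1,\bot\}$. Say that a node \emph{sees agreement} if its parents in $Z$ all carry the same bit, or if it has no parent in $Z$.
\begin{itemize}
\item A node of $Z$ with no parent in $Z$ outputs a fresh uniform bit.
\item Any other node of $Z$ copies the common bit if it sees agreement, and outputs $\bot$ otherwise.
\item A node of $W$ outputs $0$ if it sees agreement, and $1$ otherwise.
\item A node of $\reach(Z)\setminus Z$ copies one of its parents in $\reach(Z)$. All remaining nodes are constant.
\end{itemize}
If the fresh bits all agree, then $X_W=0$. Conversely, suppose that $X_W=0$ and that $Z$ has more than one node. Then $Z\subseteq\an(W)$, and every node of $Z$ has a directed path to $W$ that stays in $Z$ until it arrives. Hence no node of $Z$ carries $\bot$. Linked nodes of $Z$ then carry the same bit, so all of $Z$ does.

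Conditional on the event $X_W=0$, which has positive probability, the nodes of $\reach(Z)\cap Y$ thus output a common uniform bit. By Eq.~\eqref{eq:layers}, this conditional distribution is realizable by the directed-edge-free mDAG $\G_Y$. Nodes that output a common uniform bit must have a common ancestor~\cite[Example 2]{SA}. So $\reach(Z)\cap Y$ is a face.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
Take a model on $\can(\Hh)$ with finite state spaces. By Eq.~\eqref{eq:layers}, it suffices to produce $P(X_Y|X_W)$ within the layer $Y$ of $\G$, for the values of $X_W$ that have positive probability.

For a cluster $Z\subseteq\an(W)$, let $\partial Z$ be the set of nodes of $W$ that lie together with a node of $Z$ in the family of some node of $\an(W)$. The distribution on $\an(W)$ factorizes over these families. Given $X_W$, the clusters in $\an(W)$ are therefore independent, and the distribution of $X_Z$ depends only on $X_{\partial Z}$. We can thus sample all variables conditionally on $X_W$ using one independent random function per cluster:
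\[
X_Z=\rho_Z(X_{\partial Z})\quad\text{for }Z\subseteq\an(W),\qquad
X_v=\varepsilon_v(X_{\pa(v)})\quad\text{for }v\notin\an(W).
\]
By (b), the random function of each cluster $Z$ can be placed in a facet of $\G_Y$ that contains $\reach(Z)\cap Y$.

A node $y\in Y$ now evaluates $X_y$ by unfolding these equations. It has every random function that it needs. Each $w\in W$ whose value it needs is joined to $y$, in the moral graph of $\an(W\cup\{y\})$, by a path that contains no other node of $W$. Here the moral graph joins any two nodes in a common family. The d-separation in (a) is equivalent to separation in this graph~\cite{LDLL}, so $w\in\pa_\G(y)$. The evaluation is therefore possible in $\G$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that observational equivalence and structural dominance do not generate the observational partial order. A complete set of rules must contain further rules for strict dominance, and some of these must alter a constant fraction of all pairs of nodes in one application. The Resampling Rule can do this. Below a layered mDAG no such rule is needed, and dominance can be read from the two graphs.

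For causal discovery, these results show that taking all inequality constraints into account does not restore the guarantee that backward search has without latent variables. They do not rule out searches that move between incomparable structures. Nor do they show that a particular forward phase will enter the trap.

Two questions remain open. The conjecture holds for three visible nodes~\cite{AWS} and fails for eight, so the size of the smallest counterexample lies between four and eight. Also, our dominating structures have overlapping facets, and facets that contain both a node and its child. We do not know whether the conjecture holds when either of these features is forbidden.

\end{document}
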